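\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\relu}[1]{\left[ #1 \right]_+}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\MV}{\operatorname{MV}}
\newcommand{\conv}{\operatorname{conv}}

\title{Computing the Maximum with Finite-Precision Hidden Weights\\Requires Width $d^{1+\Omega(1/k)}$ at Depth $k$}
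\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safran proved that a depth-$k$ ReLU network computing the maximum of $d$ real numbers has width $\Omega\big(d^{1+1/(2^{k-2}-1)}\big)$. We raise this to $d^{1+1/(k-2)-o(1)}$ for every fixed $k\ge3$, provided that the weights of the first $k-2$ hidden layers are fixed-point numbers with $d^{o(1)}$ bits. The remaining weights and all biases may be arbitrary reals. The bound counts only neurons in these $k-2$ layers, and for this count the order $1/k$ is optimal. At logarithmic precision, the depth needed to make these layers linear in width is $(\log d)^{1/2+o(1)}$. For unrestricted real weights we prove a dichotomy: either the same exponent $1+1/(k-2)$ is necessary for infinitely many $d$, or the maximum has networks of constant depth and polynomial size, in which case Safran's bound is optimal up to the base of the exponential. The proof detaches a single input from the network, one layer at a time, using a congruence between mixed volumes.
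\end{abstract}

\section{Introduction}

How much width can be saved by adding layers to a neural network? Most answers concern approximation \cite{eldan2016,telgarsky2016}, but for ReLU networks one can also ask about exact computation. There the central target is $\Max_d$, the maximum of $d$ numbers, because every continuous piecewise-linear function is a signed sum of maxima of affine functions \cite{wang2005}. A tournament computes $\Max_d$ with linear width and logarithmic depth \cite{arora2018}. Depth $2$ is impossible for $d\ge3$ \cite{mukherjee2017}, while depth $3$ was recently shown to suffice for all $d$ \cite{brunck2026,zimmermann2026}. The question that remains is how wide a network of a given depth has to be.

Using Tur\'an's theorem, Safran \cite{safran2026} showed that for $3\le k\le\log_2\log_2d$, depth $k$ requires width at least
\begin{equation}\label{eq:safran}
    0.1\,d^{1+\frac{1}{2^{k-2}-1}}.
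\end{equation}
This has the form $d^{1+c\theta^{-k}}$ with $\theta=2$, and he raised the question of whether $\theta$ can be lowered. We show that at finite precision the exponential decay disappears altogether.

We call the first $k-2$ hidden layers of a depth-$k$ network, that is, all hidden layers but the last, its \emph{trunk}. The argument behind (\ref{eq:safran}) counts only neurons of the trunk, and so does ours. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d\ge2$, $k\ge3$ and $B\ge1$. Let $\Ncal$ be a depth-$k$ ReLU network with $\Ncal(\bx)=\Max_d(\bx)$ for all $\bx\in[0,1]^d$, whose trunk weights are integers in $[-B,B]$. Then the trunk of $\Ncal$ has width at least
\[
    \frac{d^{1+\frac{1}{k-2}}}{\big(Ck\log_2(Bd)\big)^{k-2}}.
\]
\end{theorem}

Nothing is assumed about the biases, the last hidden layer or the output neuron. Since a layer can be rescaled by any positive factor, it is enough that the weights of each trunk layer are integer multiples of a common unit, of magnitude at most $B$ units. Every fixed floating-point format satisfies this with a constant $B$. Every network with rational weights satisfies it for some $B$, so the theorem is also a trade-off between width and precision for all such networks.

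For fixed $k$ and $\log_2B=d^{o(1)}$, the bound is $d^{1+1/(k-2)-o(1)}$. This exceeds (\ref{eq:safran}) polynomially at every depth $k\ge4$. At depth $12$, for instance, the excess in the exponent rises from $1/1023$ to $1/10$. For the trunk, the order $1/k$ cannot be improved.

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $k\ge6$ and $L=\lfloor(k-2)/4\rfloor$. There is a depth-$k$ ReLU network that computes $\Max_d$ on $\reals^d$, whose hidden weights are integers of magnitude $\Ocal(kd^3)$, and whose trunk has width at most $12(4L)^Ld^{1+2/L}$.
\end{theorem}

The last hidden layer of this network is exponentially wide, so the theorem gives no useful upper bound on the total size. Together, the two theorems locate the depth at which the trunk can have linear width. The bound (\ref{eq:safran}) places this depth only beyond roughly $\log\log d$.

\begin{corollary}\label{cor:linear}
Networks that compute $\Max_d$ with a trunk of width $\Ocal(d)$ and integer trunk weights of $\Ocal(\log d)$ bits have depth $\Omega\big(\sqrt{\log d/\log\log d}\big)$. Such networks exist with depth $\Ocal\big(\sqrt{\log d\cdot\log\log d}\big)$.
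\end{corollary}

Unlike (\ref{eq:safran}), Theorem~\ref{thm:main} has a hypothesis on the weights. We are not able to remove it, but our proof determines exactly what removing it would take. Let $W_k(d)$ be the least trunk width of a depth-$k$ network with arbitrary real weights that computes $\Max_d$ on $[0,1]^d$, and let
\[
    \varepsilon_k\coloneqq\limsup_{d\to\infty}\ \log_dW_k(d)-1 .
\]

\begin{theorem}\label{thm:dichotomy}
Exactly one of the following holds.
\begin{enumerate}
    \item
    $\Max_d$ has ReLU networks of constant depth and polynomial size. In this case, for all large $k$ it has depth-$k$ networks in which every layer has width $\Ocal_k\big(d^{1+2^{-\Omega(k)}}\big)$.
    \item
    $\varepsilon_k\ge\frac{1}{k-2}$ for all $k\ge3$. In this case $\varepsilon_k=\Theta(1/k)$.
\end{enumerate}
\end{theorem}

Thus for real weights, either (\ref{eq:safran}) is optimal up to the value of $\theta$, or the exponent of Theorem~\ref{thm:main} is necessary.

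It was observed in \cite{safran2026} that (\ref{eq:safran}) is close to the width that suffices for $L_2$ \emph{approximation} of $\Max_d$, namely $\Ocal(d^{1+1/(2^j-1)})$ at depth $2j+1$ \cite{safran2024}. Theorem~\ref{thm:main} shows that exact computation at finite precision follows a much slower rate. The same paper compares (\ref{eq:safran}) with wire bounds of the form $d^{1+c\theta^{-k}}$ for threshold circuits \cite{impagliazzo1997}, where reaching every $\theta>1$ for suitable problems would separate $\mathcal{TC}^0$ from $\mathcal{NC}^1$ \cite{chen2019}. Our bound reaches every $\theta>1$, but it depends on exactness at inputs with arbitrarily small gaps, and we draw no conclusion about Boolean circuits.

The rest of this section covers related work and notation. Section~\ref{sec:sketch} outlines the proofs, and Appendix~\ref{app:proofs} gives them in full.

\subsection{Additional related work}

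\paragraph{Collapsing layers}
Safran, Reichman and Valiant \cite{safran2024} introduced the idea of lowering some inputs until the neurons of a layer become affine. Safran \cite{safran2026} iterated it, after localizing the network in a way that goes back to \cite{hertrich2021}. We use both ideas. In these works a layer is made affine in \emph{all} remaining inputs. This discards most of the inputs, so the ratio of neurons to inputs is squared at each layer, which is the source of the term $2^{k-2}$. We keep a constant fraction of the inputs and make the layers affine in just \emph{one} of them. Layer collapse also gives exponential depth separations for specially constructed targets \cite{safran2026b}, but those results do not concern the maximum.

\paragraph{Arithmetic obstructions}
Haase, Hertrich and Loho \cite{haase2023} used the parity of lattice volumes to show that integer weights force logarithmic depth. Averkov, Hojny and Merkert \cite{averkov2025} extended this by expanding mixed volumes modulo a prime $p$: if $p$ divides the denominator of no weight, then $\Max_d$ needs $\lceil\log_pd\rceil$ hidden layers. Our Lemma~\ref{lem:arithmetic} strengthens their result and rests on their idea. Their theorems restrict every layer, including the output, and give no width bound once the output weights are free. That is the regime in which constant depth is possible: the depth-$3$ construction of \cite{brunck2026} divides by $d!$. A different restriction, on the location of breakpoints, is studied in \cite{grillo2025}.

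\paragraph{Self-reduction}
Trees whose arities grow doubly exponentially were used by Valiant \cite{valiant1975} to find the maximum in parallel, and in \cite{safran2024} to approximate it. The implication inside the first item of Theorem~\ref{thm:dichotomy} is this standard argument. The new content of that theorem is that the second item is the only alternative.

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology}
We write $[n]=\{1,\ldots,n\}$ and $\relu{x}=\max\{0,x\}$, and $\be_i$ is the $i$th standard basis vector. For $R\subseteq[d]$, we identify $\reals^R$ with the vectors of $\reals^d$ supported on $R$. For $\bu\in\reals^R$ we put $\Max(\bu)=\max_{j\in R}u_j$, and we call $\bu$ \emph{$q$-flat} if $u_j<\Max(\bu)$ for at most $q$ indices $j\in R$. For a continuous piecewise-linear function $f$, we let $D_{\bz}f(\bv)$ be its one-sided derivative at $\bz$ in direction $\bv$. Then $f(\bz+\bv)=f(\bz)+D_{\bz}f(\bv)$ for all small $\bv$.

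\paragraph{Neural networks}
A depth-$k$ network has $k-1$ fully connected hidden ReLU layers followed by an affine output neuron. Width is the largest number of neurons in a layer, and size is the total number. We identify a hidden neuron with its pre-activation $g:\reals^d\to\reals$, and call it \emph{critical} at $\bz$ if $g(\bz)=0$. The derivative $D_{\bz}\relu{g}$ equals $D_{\bz}g$, $0$ or $\relu{D_{\bz}g}$, according to whether $g(\bz)$ is positive, negative or zero. Hence, for $g$ in layer $\ell$, the function $D_{\bz}g$ is computed from the first $\ell-1$ layers by deleting the biases and replacing some activations with the identity or with zero.

Let $\Hcal_0$ be the set of linear forms with integer coefficients. Let $\Hcal_\ell$ be the set of integer combinations of functions $f$ and $\relu{f}$ with $f\in\Hcal_{\ell-1}$. If layers $1,\ldots,\ell$ have integer weights and $g$ lies in layer $\ell$, then the restriction of $D_{\bz}g$ to any $\reals^R$ belongs to $\Hcal_{\ell-1}$.

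\section{Techniques and proof sketch}\label{sec:sketch}

Fix a depth-$k$ network $\Ncal$ that computes $\Max_d$ on $[0,1]^d$. Let $h=k-2$, and let $N$ be the size of its trunk.

\subsection{Step 1: Moving inside a tie}

We start at a point where all coordinates are equal and make a sequence of ever smaller moves. A neuron that stops being critical never becomes critical again, and we say that it has been \emph{removed}. The cost of a move is the number of coordinates that drop out of the tie for the maximum.

We say that coordinate $i$ is \emph{$\ell$-free} at $\bz$ if every neuron of layers $1,\ldots,\ell$ that is critical at $\bz$ is independent of $x_i$ near $\bz$. Every coordinate is $0$-free. If $i$ is $\ell$-free, then near $\bz$ each neuron of layer $\ell+1$ equals $\lambda x_i$ plus a function of the other coordinates. We call the constant $\lambda$ its \emph{slope}. Our aim is to make one of the tied coordinates $h$-free.

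\subsection{Step 2: Removing one neuron at a small cost}

Suppose that $i$ is $(\ell-1)$-free and that $g$ is a critical neuron of layer $\ell$ with slope $\lambda\ne0$. Let $R$ be the set of the other tied coordinates. Move them by a $q$-flat vector $\bu$, and move $x_i$ by $\Max(\bu)$. This keeps $i$ in the tie and costs at most $q$. It removes $g$ unless
\begin{equation}\label{eq:decoder}
    D_{\bz}g(\bu)=-\lambda\Max(\bu).
\end{equation}
We say that $\Ncal$ \emph{contains a $q$-decoder} if there are a point $\bz$, a neuron $g$ in a layer $\ell\le h$, a coordinate $i$ that is $(\ell-1)$-free at $\bz$ and in which $g$ has slope $\lambda\ne0$, and a set $R\subseteq[d]\setminus\{i\}$ with $|R|>q$, such that (\ref{eq:decoder}) holds for all $q$-flat $\bu\in\reals^R$.

The precision of the weights is used only to exclude decoders, by means of the next lemma.

\begin{lemma}\label{lem:arithmetic}
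Let $p$ be a prime, $\ell\ge0$, $n>p^\ell$ and $\kappa\in\mathbb{Z}$. If a function $f\in\Hcal_\ell$ satisfies $f(\bu)=\kappa\Max(\bu)$ for all $p^\ell$-flat $\bu\in\reals^n$, then $p$ divides $\kappa$.
\end{lemma}

For $n=p^\ell+1$ every vector is $p^\ell$-flat, and the lemma is essentially the theorem of \cite{averkov2025}. We need it for much larger $n$, where flat vectors form a set of low dimension. A slope with $\beta$ bits is not divisible by some prime $p=\Ocal(\beta)$, so we can take $q=d^{o(1)}$.

\subsection{Step 3: Freeing one coordinate}

Let $r\approx(d/q)^{1/h}$. We pick a tied coordinate $i$ and go through the layers in order. In layer $\ell$ we count the critical neurons with non-zero slope.
\begin{itemize}
    \item
    If there are at most $r^\ell$ of them, we remove them one at a time as in Step~2. Then $i$ is $\ell$-free.
    \item
    Otherwise we lower $x_i$, which removes all of them at once, and start again with another coordinate.
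\end{itemize}
An attempt that is abandoned in layer $\ell$ costs $\Ocal(qr^{\ell-1})$ and removes more than $r^\ell$ neurons. All abandoned attempts together therefore cost $\Ocal(qN/r)$, and a successful one costs $\Ocal(qr^h)$. So we succeed unless $N=\Omega(dr/q)$. The thresholds $r^\ell$ grow only geometrically, which gives the exponent $1/h$.

\subsection{Step 4: Two free coordinates give a contradiction}

Once $i$ is $h$-free, the last hidden layer alone has to compare $x_i$ with the other tied coordinates. We show that this forces a linear combination of its \emph{pre-activations} to equal their maximum. We then free one of these other coordinates. The combination is affine in that coordinate and the maximum is not, which is a contradiction. Steps 1--4 yield the following statement for arbitrary real weights.

\begin{proposition}\label{prop:real}
Let $k\ge3$ and $q\ge1$ be integers. If a depth-$k$ network computes $\Max_d$ on $[0,1]^d$ and contains no $q$-decoder, then its trunk has size at least $\frac{1}{128}(d/q)^{1+1/(k-2)}$.
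\end{proposition}

\subsection{Step 5: The upper bound and the dichotomy}

We give a family of small networks on $b$ inputs that never exceed the maximum, and such that at each input all but $b-1$ of them equal it. Their outputs thus form a $(b-1)$-flat vector with the correct maximum. Feeding this vector to a decoder computes $\Max_b$ exactly, and together with Proposition~\ref{prop:real} this gives Theorem~\ref{thm:dichotomy}. For Theorem~\ref{thm:upper}, we arrange these networks in a tree to obtain $\Ocal_k(d)$ estimates of $\Max_d$, at least half of which are exact. One wide layer with rational output weights then recovers the maximum.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:arithmetic}}

If $\ell=0$, then $f$ is linear and vanishes at every $-\be_j$. Hence $f=0$ and $\kappa=f(1,\ldots,1)=0$. So assume $\ell\ge1$, and put $q=p^\ell$ and $m=n-1\ge q$.

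For a polytope $P\subset\reals^m$, let $s_P(\bu)=\max_{\bx\in P}\langle\bu,\bx\rangle$ be its support function, and let $P^{\bu}$ be the face on which this maximum is attained. Let $\MV$ be the mixed volume, normalized by $\MV(P,\ldots,P)=m!\operatorname{vol}(P)$. We use the following standard facts \cite[Section~5.1]{schneider2014}, \cite[Chapter~7]{cox2005}.
\begin{itemize}
    \item
    $\MV$ is symmetric, is additive in each argument under Minkowski sums, and is an integer on lattice polytopes.
    \item
    $\MV$ vanishes if $j\ge1$ of its arguments equal one polytope of dimension less than $j$.
    \item
    If $\MV'$ is the mixed volume in the hyperplane $\bu^\perp$, normalized in the same way, then
    \begin{equation}\label{eq:minkowski}
        \MV(P_1,\ldots,P_m)=\sum_{\|\bu\|=1}s_{P_1}(\bu)\,\MV'(P_2^{\bu},\ldots,P_m^{\bu}),
    \end{equation}
    where the faces are translated into $\bu^\perp$ and only finitely many terms are non-zero.
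\end{itemize}

Let $\Vcal$ be the additive group of functions $s_P-s_Q$, where $P$ and $Q$ are lattice polytopes. By additivity, $\MV$ extends to a symmetric multilinear map $\Vcal^m\to\mathbb{Z}$, and (\ref{eq:minkowski}) stays valid with any element of $\Vcal$ in place of $s_{P_1}$. If $g=s_P-s_Q$ and $K=\conv(P\cup Q)$, then
\begin{equation}\label{eq:hull}
    \relu{g}=s_K-s_Q\qquad\text{and}\qquad\relu{-g}=s_K-s_P.
\end{equation}
Hence every $\Hcal_j$, taken on $\reals^m$, is contained in $\Vcal$. Let $\Delta=\conv\{\mathbf{0},\be_1,\ldots,\be_m\}$ and $F=s_\Delta$. Then $F(\bu)=\Max(\bu,0)$ and $\MV(F,\ldots,F)=1$.

We claim that $\MV$ vanishes in the three cases below. In each case we may assume, by multilinearity, that the unspecified arguments are support functions.
\begin{enumerate}
    \item[(i)]
    \emph{One argument is a linear form.} It is then the support function of a point, which has dimension $0$.
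    \item[(ii)]
    \emph{The first two arguments are $\relu{g}$ and $\relu{-g}$.} By (\ref{eq:minkowski}) and (\ref{eq:hull}), the term of $\bu$ is
    \[
        \relu{g(\bu)}\cdot\big(\MV'(K^{\bu},\ldots)-\MV'(P^{\bu},\ldots)\big).
    \]
    If $g(\bu)\le0$, the first factor is zero. If $g(\bu)>0$, then $K^{\bu}=P^{\bu}$ and the second factor is zero.
    \item[(iii)]
    \emph{The first argument vanishes at every $\bu$ for which $(\bu,0)$ is $q$-flat, and the last $m-q$ arguments equal $F$.} In (\ref{eq:minkowski}) it suffices to consider $\bu$ such that $(\bu,0)$ is not $q$-flat. Such a vector has at most $n-q-1=m-q$ maximal coordinates. So $\Delta^{\bu}$ has dimension less than $m-q$, and the factor $\MV'$ is zero.
\end{enumerate}

Now work in the symmetric algebra of $\Vcal$ over $\mathbb{Z}$, so that all products below are formal, and regard $\MV$ as a linear functional on its part of degree $m$. Call a homogeneous element $\alpha$ of degree $j$ \emph{null} if $j>m$, or if $p$ divides $\MV(\alpha\beta)$ for every $\beta$ of degree $m-j$. The null elements span a homogeneous ideal that contains $p$. We write $\equiv$ for congruence modulo this ideal. By (ii) and the identity $\relu{g}-\relu{-g}=g$,
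\begin{equation}\label{eq:square}
    \relu{g}^2\equiv g\cdot\relu{g}\qquad\text{for all }g\in\Vcal.
\end{equation}

We show by induction on $j$ that $g^{p^j}\equiv0$ for all $g\in\Hcal_j$. The case $j=0$ is (i). Let $j\ge1$ and $g\in\Hcal_{j-1}$. Then $g^{p^j}\equiv0$, and by (\ref{eq:square}),
\[
    \relu{g}^{p^j}\equiv g^{p^j-1}\cdot\relu{g}\equiv0,
\]
because $p^j-1\ge p^{j-1}$. Raising to the power $p^j$ is additive modulo $p$, so the claim extends to all of $\Hcal_j$.

Finally, let $\phi(\bu)=f(\bu,0)$. Then $\phi\in\Hcal_\ell$, so $p$ divides $\MV(\phi^qF^{m-q})$. By assumption, $\phi-\kappa F$ vanishes whenever $(\bu,0)$ is $q$-flat. Since $\phi^q-(\kappa F)^q$ is a multiple of $\phi-\kappa F$, (iii) gives
\[
    \MV(\phi^qF^{m-q})=\kappa^q\MV(F^m)=\kappa^q.
\]
Therefore $p$ divides $\kappa$. \qed

\subsection{Auxiliary lemmas for the lower bound}

Throughout this subsection, $\Ncal$ has depth $h+2\ge3$ and a trunk of size $N$.

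\begin{lemma}\label{lem:slope}
Suppose that $i$ is $\ell$-free at $\bz$, where $0\le\ell\le h$. Then there is an open box $U\ni\bz$ such that $i$ is $\ell$-free at every point of $U$, and such that on $U$ each neuron of layers $1,\ldots,\ell+1$ equals $\lambda x_i$ plus a function of the other coordinates, for a constant $\lambda$. If the trunk weights are integers in $[-B,B]$ and the neuron lies in the trunk, then $\lambda$ is an integer and $|\lambda|\le(BN)^h$.
\end{lemma}

\begin{proof}
Choose $U$ so that the non-critical neurons keep their signs on $U$, and the critical neurons of layers $1,\ldots,\ell$ are independent of $x_i$ on $U$. This gives the first assertion. Neurons of layer $1$ have the stated form. If a neuron $g$ in a layer $j\le\ell$ has this form, then so does $\relu{g}$: on $U$ it equals $g$, equals $0$, or is independent of $x_i$. Its slope is that of $g$ or zero. Hence the neurons of layer $j+1$ have the stated form. Under the assumption on the weights, slopes in layer $1$ are integers of magnitude at most $B$. Each further trunk layer keeps them integral and multiplies the bound by at most $BN$.
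\end{proof}

A \emph{state} is a pair $(\bz,S)$, where $\bz\in(0,1)^d$ and the coordinates of $\bz$ indexed by $S\subseteq[d]$ are equal. A \emph{move} along $\bv\in\reals^S$ replaces it with
\[
    \big(\bz+\epsilon\bv,\ \{j\in S:v_j=\Max(\bv)\}\big).
\]
Its \emph{cost} is the decrease in $|S|$. We always take $\epsilon>0$ so small that the following hold.
\begin{itemize}
    \item
    Every neuron satisfies $g(\bz+\epsilon\bv)=g(\bz)+\epsilon D_{\bz}g(\bv)$, and non-critical neurons remain non-critical.
    \item
    All strict inequalities between coordinates of $\bz$ are preserved.
    \item
    The new point stays in $(0,1)^d$ and in each of the finitely many open neighborhoods chosen earlier, including the boxes of Lemma~\ref{lem:slope}.
\end{itemize}
Consequently, removed neurons stay removed, and a free coordinate stays free with the same slopes. Moreover, after any sequence of moves from $(\bz_0,S_0)$, the set $S$ consists of the indices at which $\bz$ is largest among those in $S_0$.

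\begin{lemma}\label{lem:free}
Suppose that $\Ncal$ contains no $q$-decoder. Let $r\ge2$ and $T=2qN/r+2qr^h$. From any state with $|S|\ge T+q+2$, some sequence of moves of total cost at most $T$ leads to a state $(\bz',S')$ in which an element of $S'$ is $h$-free at $\bz'$.
\end{lemma}

\begin{proof}
We make a sequence of attempts, writing $(\bz,S)$ for the current state. An attempt picks any $i\in S$ and runs through $\ell=1,\ldots,h$. At the start of stage $\ell$, the coordinate $i$ lies in $S$ and is $(\ell-1)$-free. Let $A$ be the set of critical neurons of layer $\ell$ with non-zero slope.

\emph{Case 1: $|A|>r^\ell$.} Move along $-\be_i$. This costs $1$ and removes every neuron of $A$. The attempt fails, and we begin a new one.

\emph{Case 2: $|A|\le r^\ell$.} As long as some $g\in A$ is still critical, let $\lambda$ be its slope and let $R=S\setminus\{i\}$. We check below that $|R|>q$. Since there is no $q$-decoder, some $q$-flat $\bu\in\reals^R$ violates (\ref{eq:decoder}). Move along $\bv=\bu+\Max(\bu)\be_i$. This costs at most $q$ and keeps $i$ in $S$. It removes $g$, because
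\[
    D_{\bz}g(\bv)=\lambda\Max(\bu)+D_{\bz}g(\bu)\ne0.
\]
Moves create no critical neurons and change no slopes. So after at most $|A|$ such moves, every critical neuron of layer $\ell$ has slope zero, and $i$ is $\ell$-free. If $\ell=h$, the attempt succeeds and we stop.

An attempt that fails at stage $\ell$ costs at most
\[
    1+q\sum_{j=1}^{\ell-1}r^j\le q\sum_{j=0}^{\ell-1}r^j\le2qr^{\ell-1}
\]
and removes more than $r^\ell$ trunk neurons. Each neuron is removed at most once. Hence only finitely many attempts fail, and their total cost is at most $2qN/r$. An attempt that has not failed has cost at most $q\sum_{j=1}^hr^j\le2qr^h$. The total cost is therefore at most $T$ at all times. In particular $|S|\ge q+2$ throughout, so $|R|>q$, as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}

The first layer has at least $d$ neurons. Otherwise the network would be constant along some direction $\bv$ with $v_j\ne0$ for some $j$, which is false near an interior point whose unique largest coordinate is $j$.

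Let $h=k-2$ and $r=(d/(16q))^{1/h}$, and suppose that the trunk size $N$ violates the claim. Then
\[
    d\le N<\frac{1}{128}\Big(\frac dq\Big)^{1+1/h}\le\frac{dr}{8q}.
\]
It follows that $r\ge2$ and $d=16qr^h\ge32q$. The quantity $T$ of Lemma~\ref{lem:free} satisfies $T\le d/4+d/8=3d/8$. Hence
\begin{equation}\label{eq:budget}
    d-T-1\ge T+q+2.
\end{equation}

Apply Lemma~\ref{lem:free} to the state $\big((\tfrac12,\ldots,\tfrac12),[d]\big)$. We obtain a state $(\bz,S)$, in which $S$ is the set of maximal coordinates of $\bz$, and a coordinate $i\in S$ that is $h$-free. Let $R=S\setminus\{i\}$. Let $g_a$ range over the neurons of the last hidden layer, which is layer $h+1$, and let $\lambda_a$ and $c_a$ be their slopes and output weights. Differentiating $\Max_d=\Ncal$ at $\bz$ in the direction $t\be_i+\bu$ gives
\[
    \max\{t,\Max(\bu)\}=\sum_ac_a\,\sigma_a\big(\lambda_at+D_{\bz}g_a(\bu)\big)\qquad\text{for all }t\in\reals,\ \bu\in\reals^R,
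\]
where each $\sigma_a$ is the ReLU, the identity or zero.

Let $\psi(\bu)$ be the sum of the terms with $\lambda_a=0$. Fix $\bu$ and let $|t|$ be large. In each remaining term, $\sigma_a$ then acts either as the identity or as zero, and which of the two depends only on $a$ and the sign of $t$. So there are constants $\alpha^\pm$ and $c_a^\pm$, independent of $\bu$, such that
\begin{align*}
    t&=\alpha^+t+\sum_ac_a^+D_{\bz}g_a(\bu)+\psi(\bu)&&\text{for all large positive }t,\\
    \Max(\bu)&=\alpha^-t+\sum_ac_a^-D_{\bz}g_a(\bu)+\psi(\bu)&&\text{for all large negative }t.
\end{align*}
Compare the terms that do not involve $t$, and subtract. The function $G=\sum_a(c_a^--c_a^+)g_a$ satisfies $D_{\bz}G(\bu)=\Max(\bu)$ on $\reals^R$. Thus there is an open neighborhood $U$ of $\bz$ such that
\begin{equation}\label{eq:G}
    G(\bz+\bu)=G(\bz)+\Max(\bu)\qquad\text{whenever }\bu\in\reals^R\text{ and }\bz+\bu\in U.
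\end{equation}

By (\ref{eq:budget}), we may apply Lemma~\ref{lem:free} again, to the state $(\bz,R)$, keeping all moves inside $U$. We obtain a state $(\bz',S')$ with $\bz'-\bz\in\reals^R$ and $|S'|\ge2$, and a coordinate $i'\in S'$ that is $h$-free at $\bz'$. By Lemma~\ref{lem:slope}, the function $t\mapsto G(\bz'+t\be_{i'})$ is affine near $0$. But $S'$ is the set of indices at which $\bz'$ is largest among those in $R$, so by (\ref{eq:G}) this function equals $G(\bz')+\relu{t}$ near $0$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $h=k-2$ and let $N$ be the size of the trunk. By Chebyshev's estimate, the product of the primes up to $x\ge2$ is $2^{\Omega(x)}$. Hence there is an integer $P=\Ocal(h\log_2(Bd))$ such that every non-zero integer of magnitude at most $(Bd^2)^h$ fails to be divisible by some prime $p\le P$. We show that
\begin{equation}\label{eq:size}
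    N\ge\frac{d^{1+1/h}}{128P^h}.
\end{equation}
This is clear if $N>d^2$, so assume $N\le d^2$. Put $q=P^{h-1}$.

Suppose that $\Ncal$ contains a $q$-decoder, given by a point $\bz$, a neuron $g$ in layer $\ell\le h$ with slope $\lambda$, and a set $R$. By Lemma~\ref{lem:slope}, $\lambda$ is a non-zero integer of magnitude at most $(Bd^2)^h$. Choose a prime $p\le P$ that does not divide it. The restriction of $D_{\bz}g$ to $\reals^R$ lies in $\Hcal_{\ell-1}$. Since $p^{\ell-1}\le q<|R|$, it equals $-\lambda\Max$ on all $p^{\ell-1}$-flat vectors. This contradicts Lemma~\ref{lem:arithmetic}.

So Proposition~\ref{prop:real} applies, and it gives (\ref{eq:size}) because $q^{1+1/h}\le P^h$. Some trunk layer has at least $N/h$ neurons, and $128h\le256^h$. The theorem follows. \qed

\subsection{Auxiliary lemmas for the upper bound}

\begin{lemma}\label{lem:gadget}
Let $b\ge2$. For each integer $a\ge2b^2$ there is a network $G_a:\reals^b\to\reals$ with four hidden layers, width at most $3b^2$, integer weights of magnitude at most $4b(a+1)$, and output weights in $\{0,\pm1\}$, such that for every $\by\in\reals^b$:
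\begin{enumerate}
    \item $G_a(\by)\le\Max(\by)$ for all $a$;
    \item $G_a(\by)=\Max(\by)$ for all but at most $b-1$ values of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=4b(a+1)$. For $j\in[b]$ and $j<j'\le b$, define
\begin{align*}
    \delta_j&=\sum_{l}\relu{y_l-y_j}, &
    \nu_j&=\sum_{l<j}\relu{\delta_j-a(y_j-y_l)},\\
    \pi_{j,j'}&=\relu{2\delta_j-M\nu_{j'}}, &
    \tau_{j,j'}&=\Big[y_{j'}-y_j-M\nu_j-M\nu_{j'}-\sum_{j<l<j'}\pi_{j,l}\Big]_+,
\end{align*}
and let $G_a(\by)=y_1+\sum_{j<j'}\tau_{j,j'}$. The four families take one layer each, with fewer than $b^2$ neurons per layer. Carrying $\by$ forward, together with the $\delta_j$ or the $\nu_j$, takes at most $3b$ more neurons per layer. This gives the stated architecture. Note that $y_l\ge y_j$ implies $\delta_l\le\delta_j$.

\emph{First property.} Suppose that $\tau_{j,j'}>0$. Since $y_{j'}-y_j\le\delta_j$, each of the quantities $M\nu_j$, $M\nu_{j'}$ and $\pi_{j,l}$ with $j<l<j'$ is less than $\delta_j$. Hence
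\begin{equation}\label{eq:active}
    M\nu_j<\delta_j,\qquad M\nu_{j'}<\delta_j,\qquad M\nu_l>\delta_j\quad\text{for }j<l<j'.
\end{equation}
In particular $\nu_j<\delta_j$, which forces $y_j>y_l$ for all $l<j$.

Consider two distinct positive terms $\tau_{j,j'}$ and $\tau_{l,l'}$ with $j\le l$. If $j=l$, say with $l'<j'$, then (\ref{eq:active}) gives both $M\nu_{l'}<\delta_j$ and $M\nu_{l'}>\delta_j$. If $j<l<j'$, then $y_l>y_j$, and (\ref{eq:active}) gives $M\nu_l<\delta_l\le\delta_j<M\nu_l$. Both cases are impossible, so $j'\le l$ and therefore $y_{j'}\le y_l$. The intervals $[y_j,y_{j'}]$ of the positive terms thus have disjoint interiors, and they lie in $[y_1,\Max(\by)]$. Each term is at most the length of its interval, so $G_a(\by)\le\Max(\by)$.

\emph{Second property.} For $l\ge2$, let $\rho_l=y_l-\max_{l'<l}y_{l'}$. For each such $l$, at most one integer $a$ satisfies $a\rho_l<\delta_l<(a+1)\rho_l$. Fix $a$ outside these at most $b-1$ values.

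Call $l$ a \emph{record} if $\nu_l=0$. The index $1$ is a record, and $l\ge2$ is a record exactly when $\delta_l\le a\rho_l$. The value at a record is at least every earlier value, and every maximal coordinate is a record. So the last record is a maximal coordinate. If $l$ is not a record, then $\delta_l\ge(a+1)\rho_l$ by the choice of $a$, and hence
\begin{equation}\label{eq:margin}
    \nu_l\ge\delta_l-a\rho_l\ge\frac{\delta_l}{a+1}.
\end{equation}

Let $j<j'$ be consecutive records and let $j<l<j'$. If $\rho_l>0$, then $y_l>y_j$, so $\rho_l<\delta_l/a\le\delta_j/(2b^2)$. Adding up these increases of the running maximum shows that $y_l\le y_j+\delta_j/(2b)$ for all $j<l<j'$. Since $\Max(\by)-y_j\ge\delta_j/b$, we get $\delta_l\ge\Max(\by)-y_l\ge\delta_j/(2b)$. By (\ref{eq:margin}), $M\nu_l\ge2\delta_j$, so $\pi_{j,l}=0$. Therefore $\tau_{j,j'}=y_{j'}-y_j$. Summing over consecutive records gives $G_a(\by)\ge\Max(\by)$.
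\end{proof}

The next lemma shows that the integrality in Lemma~\ref{lem:arithmetic} is essential. Its proof is a Richardson extrapolation in the size of a random sample.

\begin{lemma}\label{lem:decode}
Let $m\ge2$ and $w=\lfloor m/2\rfloor$. There is a depth-$2$ network with hidden weights in $\{0,\pm1\}$ and rational output weights that equals $\Max(\by)$ for all $w$-flat $\by\in\reals^m$.
\end{lemma}

\begin{proof}
For an integer $0\le s\le w$, let $(X,Y)$ be a uniformly random ordered pair of disjoint $s$-element subsets of $[m]$, and put
\[
    \Phi_s(\by)=\mathbb{E}\Big[\sum_{j\in Y}y_j-\sum_{j\in X}y_j\Big]_+ .
\]
This is a depth-$2$ network of the required kind. Let $\by$ be $w$-flat, let $e_j=\Max(\by)-y_j\ge0$, and let $E=\{j:e_j>0\}$, so that $|E|\le w$. For disjoint $I,J\subseteq E$, M\"obius inversion gives unique numbers $c(I,J)$ with
\[
    \Big[\sum_{j\in I}e_j-\sum_{j\in J}e_j\Big]_+=\sum_{I'\subseteq I,\ J'\subseteq J}c(I',J').
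\]
The left side is zero when $I=\emptyset$, and is additive in $I$ when $J=\emptyset$. So among pairs with an empty member, the only non-zero coefficients are $c(\{j\},\emptyset)=e_j$.

Since $|X|=|Y|$, the random variable averaged in $\Phi_s$ equals the left side above at $(I,J)=(X\cap E,Y\cap E)$. Writing $(s)_j=s(s-1)\cdots(s-j+1)$, we obtain
\[
    \Phi_s(\by)=\sum_{I,J}c(I,J)\,\frac{(s)_{|I|}(s)_{|J|}}{(m)_{|I|+|J|}},
\]
because the fraction is the probability that $I\subseteq X$ and $J\subseteq Y$. This is a polynomial in $s$ of degree at most $w$. The terms with $I$ and $J$ both non-empty are divisible by $s^2$, so the coefficient of $s$ is $\frac1m\sum_je_j$. By interpolation, there are rationals $\gamma_0,\ldots,\gamma_w$, depending only on $w$, such that this coefficient equals $\sum_s\gamma_s\Phi_s(\by)$. Hence
\[
    \Max(\by)=\frac1m\sum_{j=1}^m\big(\relu{y_j}-\relu{-y_j}\big)+\sum_{s=0}^w\gamma_s\Phi_s(\by). \qedhere
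\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b=\lceil d^{1/L}\rceil\le2d^{1/L}$. Place the inputs at the leaves of a complete $b$-ary tree of height $L$, repeating $x_1$ as needed. Let $A$ be the set of the $2Lb$ consecutive integers starting at $2b^2$. For each node at height $s\ge1$ and each $(a_1,\ldots,a_s)\in A^s$, compute one value by applying $G_{a_s}$ to the values of its children indexed by $(a_1,\ldots,a_{s-1})$. This takes $4L$ hidden layers, with integer weights of magnitude at most $8b^2(b+L)=\Ocal(kd^3)$. The width at height $s$ is at most
\[
    b^{L-s}(2Lb)^s\cdot3b^2\le3(2L)^Lb^{L+2}\le12(4L)^Ld^{1+2/L}.
\]
The root has $m=(2Lb)^L$ values. Carry them through the remaining $k-2-4L$ trunk layers, using $2m\le2(4L)^Ld$ neurons in each.

Fix an input $\bx$. By Lemma~\ref{lem:gadget}, no value exceeds $\Max_d(\bx)$. Choose $a_1,\ldots,a_L\in A$ independently and uniformly, and follow the path from a maximal leaf to the root. Condition on $a_1,\ldots,a_{s-1}$, which fixes the inputs of the node at height $s$ on this path. If one of these inputs equals $\Max_d(\bx)$, then so does the output, except with probability at most $(b-1)/|A|<1/(2L)$. By a union bound, fewer than half of the root values differ from $\Max_d(\bx)$. They therefore form an $\lfloor m/2\rfloor$-flat vector with maximum $\Max_d(\bx)$. Lemma~\ref{lem:decode} supplies the last hidden layer and the output neuron.
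\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For the lower bound we may assume $k\le\log_2d$. Theorem~\ref{thm:main} then gives $\frac{\log d}{k-2}=\Ocal(k\log\log d)$, as required.

For the upper bound, let $d$ be large and put
\[
    L=\Big\lceil\sqrt{\log_2d/\log_2\log_2d}\,\Big\rceil,\qquad t=\Big\lceil L\log_2(4L)+\tfrac2L\log_2d\Big\rceil .
\]
Run $t$ rounds of a tournament, each of which takes one layer of width $\Ocal(d)$ with weights in $\{0,\pm1\}$. This leaves $n=\lceil d/2^t\rceil\le2d/2^t$ numbers. Apply Theorem~\ref{thm:upper} to them at depth $4L+2$. The additional trunk layers have width at most $12(4L)^Ld^{2/L}n\le24d$. The total depth is $t+4L+2=\Ocal\big(\sqrt{\log d\cdot\log\log d}\big)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Suppose first that there are constants $k_0$ and $c\ge1$ such that, for every $b\ge2$, $\Max_b$ is computed with $k_0$ hidden layers of width at most $b^c$. Let $L=\lfloor(k-1)/k_0\rfloor\ge1$, and put
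\[
    \eta=\frac{1}{(1+1/c)^L-1},\qquad\beta_s=\frac{\eta}{c}\,(1+1/c)^{s-1}\quad(s\in[L]).
\]
Then $\sum_s\beta_s=1$ and $c\beta_s-\sum_{j<s}\beta_j=\eta$. Compute the maximum along a tree whose nodes at height $s$ have $\lceil d^{\beta_s}\rceil$ children. The width at height $s$ is $\Ocal_k\big(d^{1-\sum_{j<s}\beta_j+c\beta_s}\big)=\Ocal_k(d^{1+\eta})$, and $\eta=2^{-\Omega(k)}$. This proves the assertion in the first item, and shows that the two items exclude each other.

Now suppose that $\varepsilon_k<1/h$ for some $k=h+2\ge3$. We show that the first item holds. Choose $\xi\in(0,1)$ with $(1-\xi)(1+1/h)>1+\varepsilon_k$. For large $d$, put $q=\lfloor d^{\xi}\rfloor$ and take a depth-$k$ network for $\Max_d$ with trunk width $W_k(d)$. Its trunk size is at most $hW_k(d)$, which is less than $\frac{1}{128}(d/q)^{1+1/h}$. By Proposition~\ref{prop:real}, it contains a $q$-decoder. The restriction of $-D_{\bz}g/\lambda$ to $\reals^R$ is then a function of $n=|R|$ variables, with $q<n\le d$, that equals the maximum on all $q$-flat vectors. It is computed with at most $h-1$ hidden layers and $\Ocal(d^2)$ neurons, since an identity activation is the difference of two ReLUs.

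Given $\by\in\reals^q$, evaluate the networks $G_a$ of Lemma~\ref{lem:gadget}, with $b=q$, for $n$ distinct values of $a$. The results form a $q$-flat vector whose maximum is $\Max(\by)$. Composing with the decoder computes $\Max_q$ with at most $h+3$ hidden layers and size $\Ocal(dq^2+d^2)=q^{\Ocal(1)}$. Since $\xi<1$, every large integer is of the form $\lfloor d^\xi\rfloor$. Tournaments handle the finitely many remaining input lengths, so the first item holds.

Therefore, if the first item fails, then $\varepsilon_k\ge1/(k-2)$ for all $k\ge3$. Theorem~\ref{thm:upper} gives $\varepsilon_k\le8/(k-5)$ for $k\ge6$, so in this case $\varepsilon_k=\Theta(1/k)$. \qed

\end{document}
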